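# On Learning Decision Trees with Indistinguishable Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $DT(X,Y,C)$ be the class of decision trees that test variables of $X$ and carry at each leaf a concept from $C$ over a disjoint set $Y$. Bshouty, Tamon and Wilson proved that this class is learnable from membership and equivalence queries whenever $C$ is, provided that the learner is told $X$ and $Y$. They asked whether this proviso can be dropped, for monotone DNF leaves and in general. We answer both questions.

We show that it is enough to be able to name one variable of $X$ whenever an attempt to learn a leaf fails. This extends their theorem and lowers its query complexity. It also gives a polynomial time algorithm for monotone DNF leaves, Boolean or lattice valued, when the partition is unknown.

For every learnable class closed under restrictions we remove the proviso altogether, at the cost of a factor $O(s^3(n+1)^{\log s+1})$ in queries for trees with $s$ leaves over $n$ variables. If one-way functions exist, the exponent cannot be lowered to $(1-\epsilon)\log s$, so the general question has a negative answer.

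## 1 Introduction

A decision tree with functions at its leaves works in two steps. Some attributes of the input select a rule, and the rule is then applied to the other attributes. Someone who sees only inputs and outputs usually does not know which attributes play which role. This paper studies how much that knowledge matters for learning.

Boolean decision trees are learnable from membership and equivalence queries by the monotone theory [Bs93] and by multiplicity automata [BV96, BBBKV00]. The algebraic method also handles values in fields and in certain rings [BBBKV00, BTW98]. Leaves that are themselves concepts were studied by Bshouty, Tamon and Wilson [BTW95]. Given a partition of the $n$ variables into $X$ and $Y$, their class $DT(X,Y,C)$ consists of the trees that test variables of $X$ and whose leaves are concepts from $C$ depending only on $Y$. The sets are *distinguishable* if the learner is told the partition, and *indistinguishable* otherwise.

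The main theorem of [BTW95] says that $DT(X,Y,C)$ is learnable if $C$ is learnable and the sets are distinguishable. Suppose the tree has $s$ leaves, $t$ of them distinct, and the learner for $C$ asks $E$ equivalence and $M$ membership queries. Their analysis bounds the table of queried points by $O(s^5n^2(M+E))$. They close with three questions:

- Can the partition be withheld when $C$ is monotone DNF?
- Can it be withheld for every learnable $C$?
- Do structures other than trees preserve learnability?

We know of no earlier answer to the first two.

Our first result weakens the assumption. A *scout* is an algorithm that is run on the target after some variables of $X$ have been fixed. It must either learn the resulting function or name one more variable of $X$. When the partition is known, any learner for $C$ gives a scout: name the variables of $X$ until all are fixed, and then learn the leaf.

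**Theorem 1:** *If $DT(X,Y,C)$ has a polynomial time scout, then it is learnable with no knowledge of the partition beyond what the scout reports. A scout with query bounds $E$ and $M$ gives a learner with $(1+|X|s)(E+1)$ equivalence queries and $O((1+|X|s)(M+sE+s\log n))$ membership queries.*

*When $X$ and $Y$ are distinguishable and $E,M$ are the bounds of a learner for $C$, it suffices to ask $tE+|X|s+1$ equivalence queries and $tM+O(t^2E+|X|s^2\log n)$ membership queries.*

A learner for $DT(X,Y,C)$ is itself a scout, so the condition is also necessary. Scouts can be much easier to build than learners, and this answers the first question.

**Theorem 2:** *Decision trees whose leaves are monotone DNF formulas, Boolean or lattice valued, are learnable when $X$ and $Y$ are indistinguishable. The learner asks $O(nsm)$ equivalence queries, where $m\ge 1$ bounds the total number of terms at the leaves.*

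The next result needs no scout. It even allows the leaves to depend on variables that the tree tests.

**Theorem 3:** *Let $C$ be learnable, and consider decision trees with arbitrary leaves from $C$.*

1. *If $C$ is closed under restrictions, trees with $s$ leaves and rank $\rho\le\log s$ can be learned with $O(s^3(n+1)^{\rho+1}(E+M))$ queries.*
2. *For any $C$, trees of depth $d$ can be learned with $O((2n+1)^d(E+M))$ queries.*

*The time is polynomial in these bounds and in the time needed to learn a leaf.*

The exponent in part 1 has the best possible leading term, and the closure assumption cannot be removed. This answers the second question in the negative.

**Theorem 4:** *Assume that one-way functions exist, and let $X$ and $Y$ be indistinguishable.*

1. *There is a learnable Boolean class $C$ such that $DT(X,Y,C)$ is not learnable, even for trees of rank one with two distinct leaves.*
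2. *For every $0<\epsilon<1$ there is a learnable Boolean class $C$, closed under restrictions, with the following property. For each fixed $s=2^d\ge2$, no polynomial time algorithm learns the $s$-leaf trees of $DT(X,Y,C)$ with $n^{(1-\epsilon)\log s}$ queries. In particular $DT(X,Y,C)$ is not learnable.*

Some assumption is needed here, since polynomial size circuits are learnable if $P=NP$ [BCGKT96]. The classes in Theorem 4 are constructed for the purpose, but familiar classes also meet an obstacle.

**Theorem 5:** *Assume that one-way functions exist. Let $C$ be the class of 3-DNF formulas, or the class of halfspaces with nonnegative integer weights written in binary. If $DT(X,Y,C)$ is learnable when $X$ and $Y$ are indistinguishable, then $(\log N)$-juntas on $N$ variables are PAC learnable in polynomial time from random examples, under every distribution.*

Vardi [V26, Theorem 3.2] rules out such a junta learner if, for some fixed rational $\beta\in(1/2,1)$, learning with errors in dimension $\nu$ has no distinguisher running in time $2^{O(\nu^\beta)}$. Under these assumptions the partition is therefore needed for monotone halfspaces, although it is not needed for monotone DNF.

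The proofs use several earlier ideas. Letting a failed learner point to a bad attribute is the basis of Bshouty's divide and conquer method [Bs97]. That method branches on the attributes found and handles DNF with $O(\log n)$ nonunate variables. Theorem 1 allows any number of bad attributes because it keeps only a basis of the branches. Its linear algebra comes from multiplicity automata learning [BV96, BBBKV00, BTW98], and its binary search from [RS93]. Theorem 3 uses the rank of [EH89], the conversion of trees to decision lists in [Bl92], and the demotion of rules familiar from on-line learning of decision lists (see [HSW90]). Theorem 5 adapts the signature technique of Angluin and Kharitonov [AK95].

Section 2 gives the definitions. Section 3 builds the scout for Theorem 2, which serves as an example for the proof of Theorem 1 in Section 4. That section also addresses the third question. Section 5 proves Theorem 3, and Section 6 proves Theorems 4 and 5.

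## 2 Preliminaries

### 2.1 The Learning Model

We work in Angluin's model [A88]. Functions map $\{0,1\}^n$ to a set $D$ of strings, and concepts can be evaluated in polynomial time from their representations. There are two queries about a target $f$.

- A *membership query* at $z$ returns $f(z)$.
- An *equivalence query* with a circuit $h$ returns *Yes* if $h\equiv f$. Otherwise it returns some $z$ with $h(z)\ne f(z)$.

A learner succeeds when it receives Yes. A class is *learnable* if this can be achieved in time polynomial in $n$ and the size of the target. The size of a tree includes the sizes of its leaves. We give the learner upper bounds on the size parameters, an assumption that the usual doubling removes. Our algorithms are deterministic, and our lower bounds also hold for randomized learners that succeed with probability $2/3$. Logarithms are to base 2.

To *run a copy* of an algorithm on a function $g$, we answer its membership queries according to $g$ and suspend it at each equivalence query. We *resume* it only with a point where its hypothesis differs from $g$. The history of a copy is therefore always an initial part of a legitimate run on $g$.

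### 2.2 Function Representation

Let $V=\{z_1,\dots,z_n\}$, and write $I[\cdot]$ for the indicator of a statement. For an assignment $\alpha$ to a set $S\subseteq V$, the *restriction* $f_\alpha$ is the function of $n$ variables that overwrites its input with $\alpha$ and then applies $f$. A membership query for $f_\alpha$ costs one for $f$. A class is *closed under restrictions* if every restriction of a member is a member of no greater size.

**Definition 1** *A* scout *for $DT(X,Y,C)$ receives an assignment $\alpha$ to a set $S\subseteq X$, together with both oracles for $f_\alpha$, where $f\in DT(X,Y,C)$. It ends either by receiving Yes or by naming a variable of $X\setminus S$.*

The output domain has no algebraic structure, so we work with indicators. A *test* is a pair $(z,v)\in\{0,1\}^n\times D$. Define
$$F_\alpha(z,v)=I[f_\alpha(z)=v]\in GF(2),$$
and write $F$ when $\alpha$ is empty.

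**Definition 2** *The* dimension *$\dim_f(S)$ is the dimension over $GF(2)$ of the span of the functions $F_\alpha$, where $\alpha$ ranges over the assignments to $S$.*

**Lemma 2.1** *If $f\in DT(X,Y,C)$ has $s$ leaves, $t$ of them distinct, then $\dim_f(S)\le s$ for every $S\subseteq X$, and $\dim_f(X)\le t$.*

**Proof** Let leaf $l$ carry the concept $c_l$. Write the conjunction along its path as $A_lB_l$, where $A_l$ contains the literals over $S$ and $B_l$ contains the rest. Each input satisfies exactly one path, and $c_l$ does not depend on $S$. Hence
$$F_\alpha(z,v)=\sum_l A_l(\alpha)\cdot B_l(z)I[c_l(z)=v].$$
So $s$ functions that do not depend on $\alpha$ span all the $F_\alpha$. When $S=X$, each $f_\alpha$ is one of the $t$ leaf functions. ∎

## 3 Learning Decision Trees with Monotone Leaves

This section derives Theorem 2 from Theorem 1. Let $\mathcal L$ be a bounded lattice whose elements have encodings of a fixed length, with order and join computable in polynomial time. As in [BTW95], an $\mathcal L$-DNF is a formula $\bigvee_i\lambda_iT_i$, where $\lambda_i\in\mathcal L$ and each $T_i$ is a conjunction of literals. Its value is the join of those $\lambda_i$ whose terms are satisfied. It is *monotone* if no literal is negated. The Boolean case is $\mathcal L=\{0,1\}$.

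The scout is Angluin's algorithm [A88], in the lattice form of [BTW95], with an added test for monotonicity.

**Lemma 3.1** *Trees whose leaves are monotone $\mathcal L$-DNF formulas, with at most $m$ terms in all, have a polynomial time scout that is not told the partition. It has $E=m+1$ and $M=O(mn^2)$.*

**Proof** Let $g=f_\alpha$, where $\alpha$ assigns $S\subseteq X$. Multiplying each term by the path to its leaf shows that $g$ has an $\mathcal L$-DNF with at most $m$ terms. Moreover $g$ is monotone in each variable of $Y$ and does not depend on $S$.

The scout keeps a set $U$ of points, initially empty, and proposes the monotone function
$$h(z)=\bigvee_{u\in U,\ u\le z}g(u).$$
Given a counterexample $z$, it asks for $g(z)$. There are two cases.

- Case 1: $g(u)\not\le g(z)$ for some $u\in U$ with $u\le z$.

  Move from $u$ to $z$ by raising one bit at a time. By transitivity, some step from $w$ to $w'$ has $g(w)\not\le g(w')$. The variable raised in this step lies in neither $Y$ nor $S$, and the scout names it.

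- Case 2: There is no such $u$.

  Then $h(z)\le g(z)$, and since the two values differ, $g(z)\not\le h(z)$. Lower one bit at a time for as long as this last relation can be kept. After $O(n^2)$ membership queries we reach a point $u$ with $g(u)\not\le h(u)$, such that $g(w)\le h(w)$ for every $w$ obtained by lowering one bit of $u$. We have $u\notin U$, for otherwise $g(u)\le h(u)$. The scout adds $u$ to $U$.

It remains to count the occurrences of Case 2. Since $g(u)\not\le h(u)$, some term $\lambda T$ of $g$ has $T(u)=1$ and $\lambda\not\le h(u)$. Suppose $u$ has a 1 at a variable absent from $T$. Lowering it gives a point $w$ with
$$\lambda\le g(w)\le h(w)\le h(u),$$
a contradiction. So the ones of $u$ are exactly the positive literals of $T$. There are at most $m$ such points, and Case 2 occurs at most $m$ times. ∎

Theorem 2 follows by using this scout in Theorem 1.

The same method applies if each variable of $Y$ has one unknown sign throughout the tree. The scout guesses the signs and orders the cube accordingly. The first time Case 1 points to a variable, it reverses that guess and starts again. The second time, $g$ is monotone in neither direction in that variable, so the scout names it. This costs a factor of $n+1$.

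## 4 Learning Decision Trees with a Scout

We now prove Theorem 1. Branching on every named variable could create $2^{|X|}$ subproblems. We keep at most $s$ of them and express the others as linear combinations. We describe the state of the learner, then its hypothesis, and then its response to a counterexample.

**Proof of Theorem 1** The learner keeps the list $x_1,\dots,x_k$ of variables named so far. Let $S_j=\{x_1,\dots,x_j\}\subseteq X$, and let $R_0$ consist of the empty assignment. For $1\le j\le k$ it keeps a set $R_j$ of assignments to $S_j$ and a set $Q_j$ of tests, such that
$$\text{the matrix }\big(F_\alpha(q)\big)_{\alpha\in R_j,\ q\in Q_j}\text{ is square and invertible.}\tag{1}$$
Both sets may be empty. By (1) and Lemma 2.1, $|R_j|\le s$.

For each $\alpha\in R_k$ the learner runs a copy of the scout on $f_\alpha$. Initially $k=0$, so there is one copy. Whenever a copy names a variable, the learner discards all copies, increases $k$, calls that variable $x_k$, and sets $R_k=Q_k=\emptyset$. The sets at earlier levels are retained.

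For a function $G$ from tests to $GF(2)$, let $\Pi_jG$ be the linear combination of the $F_\alpha$, $\alpha\in R_j$, that agrees with $G$ on $Q_j$. By (1) it exists and is unique. For $\alpha\in R_{j-1}$, let $\alpha b$ be the extension of $\alpha$ by $x_j=b$. Every member of $R_j$ will have this form. The learner stores the values $F_{\alpha b}(q)$ for $\alpha\in R_{j-1}$, $b\in\{0,1\}$ and $q\in Q_j$. These determine the coefficients of each $\Pi_jF_{\alpha b}$.

An input $z$ defines functions $G_0,\dots,G_k$ as follows. Put $G_0=F$. If $G_{j-1}=\sum_{\alpha\in R_{j-1}}\mu_\alpha F_\alpha$ and $z$ gives $x_j$ the value $b$, put
$$G_j=\sum_{\alpha\in R_{j-1}}\mu_\alpha\,\Pi_jF_{\alpha b}.\tag{2}$$
The coefficients in $G_k=\sum_{\alpha\in R_k}\mu_\alpha(z)F_\alpha$ are thus obtained from $z$ by multiplying $k$ known matrices.

Suppose every copy is suspended, and let $h_\alpha$ be the hypothesis of the copy for $\alpha$. Define $h(z)$ to be the first value $v$ in the list $(h_\alpha(z))_{\alpha\in R_k}$ for which
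$$\sum_{\alpha\in R_k}\mu_\alpha(z)\,I[h_\alpha(z)=v]=1\quad\text{in }GF(2).\tag{3}$$
If there is none, let $h(z)=f(0)$. This is a circuit of polynomial size, and the learner submits it as an equivalence query.

On receiving a counterexample $z$, the learner asks for $f(z)$ and for all $f_\alpha(z)$ with $\alpha\in R_k$.

- Case 1: $h_\alpha(z)\ne f_\alpha(z)$ for some $\alpha\in R_k$.

  The learner resumes that copy with $z$.

- Case 2: $h_\alpha(z)=f_\alpha(z)$ for all $\alpha\in R_k$.

  Now the left side of (3) equals $G_k(z,v)$ for every $v$. If it also equalled $F(z,v)$ for every $v$, then $f(z)$ would be the only solution of (3) and would occur in the list. This would give $h(z)=f(z)$. Hence $G_k(q)\ne G_0(q)$ for some test $q=(z,v)$. Both sides vanish unless $v$ is one of the values just asked for, so the learner can find $q$.

  Evaluating any $G_j(q)$ costs at most $s$ membership queries. Binary search finds a $j$ with $G_{j-1}(q)\ne G_j(q)$. Let $b$ be the value of $x_j$ in $z$. Then $F_\alpha(q)=F_{\alpha b}(q)$ for all $\alpha\in R_{j-1}$, and (2) gives
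  $$0\ne G_{j-1}(q)-G_j(q)=\sum_{\alpha\in R_{j-1}}\mu_\alpha\,(F_{\alpha b}-\Pi_jF_{\alpha b})(q).$$
  With $O(s)$ more queries the learner finds an $\alpha$ such that $F_{\alpha b}-\Pi_jF_{\alpha b}$ is 1 at $q$. This function is 0 on $Q_j$.

  The learner adds $\alpha b$ to $R_j$ and $q$ to $Q_j$. Subtracting a combination of old rows turns the new row of the matrix into $(0,\dots,0,1)$, so (1) is preserved. If $j=k$, the learner starts a copy of the scout on $f_{\alpha b}$.

Thus every counterexample either advances a copy or enlarges some $R_j$.

### 4.1 Algorithm Complexity

There are at most $|X|$ levels, and no set $R_j$ ever shrinks. So Case 2 occurs at most $|X|s$ times, and at most $1+|X|s$ copies are started. Each is resumed at most $E$ times. Including the last one, the number of equivalence queries is at most
$$(1+|X|s)E+|X|s+1=(1+|X|s)(E+1).$$
Apart from the query for $f(0)$, the learner asks at most $M$ membership queries for each copy, $s+1$ for each counterexample, $O(s\log n)$ for each occurrence of Case 2, and $2s^2$ for the stored values at each level. These sum to the stated bound. All other work takes polynomial time.

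When the partition is known, we begin with all of $X$ in the list and all levels $j\ge1$ empty, and we use the learner for $C$ in place of the scout. No copy is discarded, and Lemma 2.1 gives $|R_k|\le t$. There are then at most $tE+|X|s$ counterexamples, and the number of membership queries is at most
$$1+tM+(t+1)(tE+|X|s)+O(|X|s^2\log n).$$
This completes the proof. ∎

### 4.2 Other Structures

The proof uses the tree only through the bounds on $\dim_f(S_j)$. Lemma 2.1 in turn uses only that the paths partition $\{0,1\}^X$ into subcubes, and the same is true of Lemma 3.1. Theorems 1 and 2 therefore hold when the concepts are attached to any partition of $\{0,1\}^X$ into $s$ subcubes.

When $X$ is known, Theorem 1 also covers ordered branching programs of width $s$ that read $X$ in a known order and have concepts at their terminals. Indeed, the assignments to a prefix then give at most $s$ distinct restrictions. Both structures are of the kind sought in the third question of [BTW95].

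We will need one more special case, which is essentially the known result for multiplicity automata [BBBKV00].

**Lemma 4.1** *Boolean functions with $\dim_f(\{z_1,\dots,z_j\})\le r$ for all $j$ can be learned in time polynomial in $n$ and $r$.*

**Proof** Run the algorithm with the initial list $z_1,\dots,z_n$. Each copy has only a constant to learn. ∎

## 5 Learning Decision Trees with Arbitrary Learnable Leaves

This section proves Theorem 3. Let $\mathcal A$ be the learner for $C$. We will run it on functions that may lie outside $C$. A copy *fails* if it exceeds the time or query bounds that apply to a leaf, asks a malformed query, or halts. A copy that is run on a member of $C$ within the size bound never fails.

The *rank* of a leaf is 0. A node whose children have ranks $r_0$ and $r_1$ has rank $\max(r_0,r_1)$ if these differ, and $r_0+1$ otherwise. A tree with $s$ leaves has rank at most $\log s$ [EH89].

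We may assume that no path tests a variable twice. At each internal node, call the edge to the child of smaller rank *light* and the other edge *heavy*, breaking ties arbitrarily. The rank drops along every light edge, so a path has at most $\rho$ of them. Number the leaves in depth-first order, taking light edges first. Let $T_j$ be the set of literals on the light edges of the path to leaf $j$. For the last leaf this set is empty.

The following lemma lets us recover a whole path from its light edges.

**Lemma 5.1** *If $\bar\ell$ labels a heavy edge on the path to leaf $j$, then $T_i\setminus T_j=\{\ell\}$ for some $i<j$.*

**Proof** At the node where this edge begins, take the light edge $\ell$ instead, and follow heavy edges down to a leaf $i$. Then $i<j$. The set $T_i$ consists of $\ell$ and the light literals above that node. The latter belong to $T_j$, and $\ell$ does not. ∎

**Proof of Theorem 3** We begin with part 1. Let $\mathcal T$ be the family of consistent sets of at most $\rho$ literals, so that $|\mathcal T|\le2^\rho(n+1)^\rho$. Each $T\in\mathcal T$ has a *level* $L(T)$, initially 1. Define
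$$\sigma(T)=T\cup\{\bar\ell:\ T'\setminus T=\{\ell\}\text{ for some }T'\in\mathcal T\text{ with }L(T')<L(T)\}.$$
If $L(T)\le s$ and $\sigma(T)$ is consistent, we regard $\sigma(T)$ as a partial assignment and run a copy of $\mathcal A$ on $f_{\sigma(T)}$. When this copy fails, $L(T)$ increases by one. Whenever $L(T)$ or $\sigma(T)$ changes, we discard the copy for $T$, and start a new one if the two conditions hold. Levels never exceed $s+1$.

We claim that $L(T_j)\le j$ for every leaf $j$ at all times. Consider the first violation. It is caused by a failure of the copy for $T_j$ at a moment when $L(T_j)=j$ and $L(T_i)\le i<j$ for all $i<j$. By Lemma 5.1, $\sigma(T_j)$ then contains the entire path to leaf $j$. So the copy was running on a restriction of the concept at that leaf. This restriction belongs to $C$ and meets the size bound, so the copy cannot have failed. The claim follows, and in particular $L(\emptyset)\le s$.

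When all copies are suspended we form a hypothesis $h$. Given $z$, choose a set $T\in\mathcal T$ of least level among those that $z$ satisfies, breaking ties in a fixed order. Then $L(T)\le L(\emptyset)\le s$.

The point $z$ also satisfies $\sigma(T)$. To see this, suppose $T'\setminus T=\{\ell\}$ and $L(T')<L(T)$. By the choice of $T$, the point $z$ does not satisfy $T'$, and $\ell$ is the only literal of $T'$ that can be false. Hence $\sigma(T)$ is consistent and $T$ has a copy. Let $h(z)$ be the value of that copy's hypothesis at $z$. Since $f_{\sigma(T)}(z)=f(z)$, a counterexample $z$ to $h$ is a counterexample for the chosen copy, which we resume.

The set $\sigma(T)$ depends only on $L(T)$ and on the levels of at most $2n2^\rho$ other sets. Each level changes at most $s$ times. As $2^\rho\le s$, the total number of copies is at most
$$|\mathcal T|\big(1+s(1+2n2^\rho)\big)=O\big(s^3(n+1)^{\rho+1}\big).$$
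Each copy asks at most $M$ membership queries and uses at most $E$ counterexamples. This proves part 1.

For part 2, run one copy on $f_T$ for every consistent set $T$ of at most $d$ literals, and drop it permanently if it fails. There are at most $(2n+1)^d$ copies. In the case of $DT(X,Y,C)$, the copies for the paths run on leaf concepts and are never dropped. If a leaf may depend on the variables of its path, then $f_T$ is a restriction of that leaf, and here we read "leaves from $C$" as requiring this restricted function to be a member of $C$ within the size bound. In either case every $z$ satisfies the set of some surviving copy. Predict with the first such copy, and pass each counterexample to the copy that made the prediction. ∎

Thus part 2 applies to every tree in which the function $f_T$ computed below each path $T$ lies in $C$, and in particular to all of $DT(X,Y,C)$. Part 1 needs no such convention.

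## 6 Limits on Learning with Indistinguishable Variables

### 6.1 Definitions

Security is against circuits of size polynomial in a parameter $\kappa$. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$. We use two consequences of the existence of one-way functions.

- For every polynomially bounded $r$ there is a polynomial time family $P_K:\{0,1\}^\kappa\to\{0,1\}^r$, with $K\in\{0,1\}^\kappa$, that is *pseudorandom*. For random $K$, no efficient oracle algorithm distinguishes $P_K$ from a random function with more than negligible advantage [GGM86, HILL99].
- There is a signature scheme, with deterministic signing and verification, that is *unforgeable*. An efficient algorithm with the public key and a signing oracle finds a valid signature of a new message with only negligible probability [Ro90, G04].

For $P:\{0,1\}^\kappa\to\{0,1\}^r$ with $r\ge\kappa$, let $\Gamma_P(w,u)=I[u=P(w)]$. Fix a set $U$, decidable in polynomial time, that contains at least half of all pairs $(w,u)$.

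The procedure REFUTE$(h)$ makes $\kappa$ trials. Each trial draws $w$ and $u$ uniformly and examines the points $(w,P(w))$ and $(w,u)$. The procedure succeeds if it finds a point of $U$ where $h$ differs from $\Gamma_P$.

**Lemma 6.1** *Let $P$ be pseudorandom. Suppose a polynomial time algorithm with oracle $P$ calls REFUTE on circuits of its choice. Then all the calls succeed, except with negligible probability.*

**Proof** A failure can be recognized using the oracle, so it is enough to treat a truly random $P$. Condition on the history before a trial. Except with negligible probability, $w$ has not been queried before and $u\ne P(w)$. So each of the two points is within negligible statistical distance of uniform. The first has label 1, and the second almost surely has label 0.

One of the sets $U\cap h^{-1}(0)$ and $U\cap h^{-1}(1)$ has density at least $1/4$. The trial therefore succeeds with probability at least $1/5$ for large $\kappa$. A call fails with probability at most $(4/5)^\kappa$, and there are polynomially many calls. ∎

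### 6.2 Trees of Rank One

**Proof of Theorem 4, part 1** The variables form four strings $a,b,w,u$, each of length $\kappa$. Let $C$ consist of the constant 0 and the functions
$$c_K=\bigwedge_{i:K_i=1}a_i\ \wedge\bigwedge_{i:K_i=0}\bar b_i\ \wedge\ \Gamma_{P_K}(w,u).$$
This class is learnable. An equivalence query with 0 either succeeds or returns a positive point. Flipping $a_i$ in that point changes the value exactly when $K_i=1$, so $\kappa$ membership queries reveal $K$.

Let $X=\{a_i:K_i=0\}\cup\{b_i:K_i=1\}$. The function $c_K$ does not depend on $X$. Consider the tree that tests the variables of $X$ in turn, exits to a leaf 0 on seeing $a_i=0$ or $b_i=1$, and otherwise ends at $c_K$. It has rank one and computes
$$f=\bigwedge_{i=1}^{\kappa}a_i\bar b_i\ \wedge\ \Gamma_{P_K}(w,u).$$

Choose $K$ at random. An oracle for $P_K$ suffices to answer membership queries for $f$. To answer an equivalence query $h$, apply REFUTE to $h(1^\kappa,0^\kappa,\cdot,\cdot)$, with $U$ the set of all pairs. By Lemma 6.1, except with negligible probability, a polynomial time learner receives a correct counterexample to every hypothesis it proposes. ∎

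### 6.3 Classes Closed under Restrictions

We now build a function that reveals its own description to anyone who can list a small superset of $X$. A restriction that fixes $X$ and few other variables gives such a list away. A restriction that fixes many variables destroys the hard part of the function. Hiding a key where only well aimed queries can find it is a familiar device in learning theory, and the addressing below resembles the cheat sheets of [ABK16].

We may take $\epsilon$ rational, since decreasing it strengthens the claim. Let $n$ be large and put $\kappa=\lceil n^{\epsilon/2}\rceil$. Write $z=(w,u)$, where $w$ has $\kappa$ bits. Let $H:\{0,1\}^\kappa\to\{0,1\}^{n-\kappa}$ come from an $n$-wise independent family, such as the polynomials of degree less than $n$ over $GF(2^{n-\kappa})$. Put $P=P_K\oplus H$. For independent random $K$ and $H$, this function is pseudorandom.

Call $(K,H)$ *spread* if every assignment to at least $3\kappa$ variables agrees with fewer than $n$ of the points $(w,P(w))$.

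**Lemma 6.2** *A random pair $(K,H)$ is spread with probability $1-o(1)$.*

**Proof** Such an assignment fixes at least $2\kappa$ bits of $u$. For any $n$ distinct strings $w$, the values $P(w)$ are independent and uniform, so they all agree with it with probability at most $2^{-2\kappa n}$. There are at most $3^n$ assignments and $2^{\kappa n}$ choices of strings. The failure probability is at most $(3\cdot2^{-\kappa})^n$. ∎

We also read the same input $z$ in a second way. Divide an initial part of it into consecutive blocks of $6\kappa+1$ variables, and call the majority of each block a *coded bit*. In order, the coded bits specify

- a single bit $\phi(z)$;
- a list $\Lambda(z)$ of $3\kappa$ numbers, each of $\lceil\log(n+1)\rceil$ bits;
- an index $j(z)$ of $O(\log n)$ bits.

This uses $O(\kappa^2\log n)\le n$ variables. For a nonempty set $X$, we say that $z$ *opens* $X$ if the indices of the variables in $X$, in increasing order, form a subsequence of $\Lambda(z)$.

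Let $\delta$ be a description of $(X,K,H)$, of a fixed length polynomial in $n$. We take $j(z)$ long enough to address every bit of the concatenation $z\delta$, and we read positions out of range as 0. Define
$$f^\delta(z)=\begin{cases}\Gamma_P(z)&\text{if }\phi(z)=1,\\ \text{bit } j(z)\text{ of }z\delta&\text{if }\phi(z)=0\text{ and }z\text{ opens }X,\\ z_1\oplus\dots\oplus z_n&\text{otherwise.}\end{cases}$$

Let $C$ consist of all restrictions $f^\delta_\alpha$ such that $(K,H)$ is spread and $\alpha$ assigns at least the variables of $X$. We represent such a concept by $(\delta,\alpha)$, with a fixed length polynomial in $n$. The class is closed under restrictions. The complete tree on $X$ shows that $f^\delta\in DT(X,V\setminus X,C)$, with $2^{|X|}$ leaves.

**Lemma 6.3** *The class $C$ is learnable.*

**Proof** Let the target be $c=f^\delta_\alpha$, and let $R\supseteq X$ be the set that $\alpha$ assigns. We give a polynomial time procedure for each of two cases. The learner runs the first with a time limit, and runs the second if it has not received Yes.

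- Case 1: $|R|<3\kappa$.

  After being overwritten by $\alpha$, the zero vector and the unit vectors $e_i$ have at most $3\kappa$ ones. All their coded bits are then 0, so they do not open $X$, and $f^\delta$ is the parity on them. Hence $z_i\in R$ exactly when $c(e_i)=c(0)$, and the learner finds $R$.

  Next it queries points that are constant on each block. Overwriting such a point by $\alpha$ changes no coded bit. The learner sets $\phi=0$ and lets $\Lambda$ list $R$ in increasing order, padded with zeros. These points open $X$. The indices beyond $n$ reveal $\delta$, and the indices of the variables in $R$ reveal $\alpha$. The learner now has a representation of $c$.

- Case 2: $|R|\ge3\kappa$.

  Over $GF(2)$ we have
  $$f^\delta=\phi\,\Gamma_P+\sum_i(1-\phi)\,I[j(z)=i]\,f^\delta,$$
  where $i$ takes polynomially many values. Since $(K,H)$ is spread, the restriction of $\phi\Gamma_P$ by $\alpha$ is a sum of fewer than $n$ conjunctions.

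  The summand for $i$ is computed by a branching program of polynomial width that reads $z_1,\dots,z_n$ in order. The program stores the running parity, the count within the current block, the bit $\phi$, the partly read list entry or index, the number of elements of $X$ matched greedily so far, and $z_i$ if $i\le n$. Restriction does not increase its width.

  Thus $c$ is a sum of polynomially many ordered programs of polynomial width. For each prefix of the variables, the restrictions of $c$ by assignments to that prefix lie in the span of the functions computed from the states at that layer. This span has polynomial dimension. Passing from a Boolean function $g$ to its two indicators $1+g$ and $g$ raises the dimension by at most one. Lemma 4.1 now learns $c$. ∎

**Proof of Theorem 4, part 2** Fix $d$, and suppose a polynomial time learner asks at most $q=n^{(1-\epsilon)d}$ queries. Choose $K$ and $H$ at random. Answer a membership query $z$ with $\Gamma_P(z)$ if $\phi(z)=1$, and with the parity of $z$ otherwise. Answer equivalence queries by REFUTE with $U=\{z:\phi(z)=1\}$, a set of density $1/2$. This simulation needs only an oracle for $P$. By Lemmas 6.1 and 6.2, with probability $1-o(1)$ the pair is spread and every hypothesis is refuted.

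The simulation does not involve $X$, so we may choose $X$ afterwards as a uniformly random set of $d$ variables. A fixed point opens $X$ with probability at most
$$\binom{3\kappa}{d}\Big/\binom nd\le(3\kappa/n)^d.$$
The probability that some membership query opens $X$ is therefore at most
$$q(3\kappa/n)^d=(3\kappa/n^\epsilon)^d=o(1).$$
So with probability $1-o(1)$ all the answers are correct for the $2^d$-leaf target $f^\delta$, and none of them is Yes. This contradicts the success of the learner.

Finally, the leaves have size polynomial in $n$, independently of $d$. A polynomial time learner for $DT(X,Y,C)$ would thus ask $O((ns)^a)$ queries for a constant $a$ independent of $d$. We have just ruled this out for $d>a/(1-\epsilon)$. ∎

### 6.4 Leaves That Are 3-DNF Formulas or Halfspaces

Both classes are learnable [A88, MT94] and closed under restrictions. Theorem 1 therefore learns their trees in polynomial time when the partition is known, and Theorem 3 learns them in quasi-polynomial time when it is not.

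**Proof of Theorem 5** Let $g(x)$ be an unknown Boolean function of $N$ variables that depends only on a set $X$ of at most $\log N$ of them. Let $\eta$ be the desired error. Generate signature keys with a security parameter $\kappa$ equal to $N+\lceil1/\eta\rceil$ plus a large constant.

Write the verification algorithm, with the public key fixed, as a NAND circuit whose inputs are $x$ and a signature. For each gate with inputs $a,b$, introduce an output variable $c$, an extra variable $e$, and the equation
$$a+b+2c+e=3.$$
This equation holds exactly when $c=\mathrm{NAND}(a,b)$ and $e=I[a=b]$. Add an equation saying that the final output is 1. Call an assignment $z$ to all the variables *valid* if it satisfies every equation. With the secret key we can extend any $x$ to a valid point $z(x)$.

Invalidity is a disjunction of conditions on at most three variables, so it is expressed by a 3-DNF formula $B$. Also, both sides of each equation lie between 0 and 5. Multiply the $i$th equation by $6^i$ and add. By the uniqueness of base 6 expansions, we obtain a single equation $\langle\omega,z\rangle=\theta$, with nonnegative integer weights, that holds exactly at the valid points. According to the class $C$, let
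$$f(z)=g(x)\vee B(z)\qquad\text{or}\qquad f(z)=I[\langle\omega,z\rangle+g(x)>\theta].$$

In both cases $f(z)=g(x)$ at valid points. At invalid points the value of $f$ is known without $g$, being 1 in the first case and $I[\langle\omega,z\rangle>\theta]$ in the second. Fixing the variables of $X$ turns $f$ into a member of $C$ over the set $Y$ of all other variables. So $f\in DT(X,Y,C)$, with at most $N$ leaves, each of polynomial size.

Run the supposed learner on $f$, and let $p$ be a polynomial bound on its number of queries. We answer them as follows.

- *Equivalence query $h$.* Draw $\lceil\eta^{-1}\ln(20p)\rceil$ new labeled examples. If one of them has $h(z(x))\ne g(x)$, return $z(x)$. Otherwise stop and output the function $x\mapsto h(z(x))$.
- *Membership query $z$.* If $z$ is invalid, return the known value. If it is valid and its $x$ has already been drawn, return that label. Otherwise abort.

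Every answer is correct for $f$, so the simulation either outputs a function or aborts within $p$ queries. It outputs a function of error greater than $\eta$ with probability at most $1/20$.

An abort exhibits a valid signature of a message that was never signed. Fixing the sequence of labeled examples that maximizes the probability of an abort gives a forger of polynomial size. That probability is therefore negligible, uniformly over $g$ and the distribution, and is at most $1/20$ by our choice of $\kappa$. We have learned $g$ with confidence $9/10$, which repetition and testing increase as desired. ∎

## 7 Open Problems

The following questions remain.

1. Are trees with monotone DNF leaves learnable in polynomial time when the leaves may also use the variables of the tree? Theorem 3 gives quasi-polynomial time.
2. Are there polynomial time scouts when the leaves are Horn formulas, read-once formulas, or unate DNF formulas whose signs differ from leaf to leaf?
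3. Can hardness for 3-DNF leaves be based on one-way functions alone?

## References

[A88] D. Angluin. Queries and Concept Learning. *Machine Learning*, 2(4):319–342, 1988.

[ABK16] S. Aaronson, S. Ben-David and R. Kothari. Separations in Query Complexity Using Cheat Sheets. In *Proceedings of STOC*, 2016.

[AK95] D. Angluin and M. Kharitonov. When Won't Membership Queries Help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[BBBKV00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47(3):506–530, 2000.

[BCGKT96] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and Queries That Are Sufficient for Exact Learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

[Bl92] A. Blum. Rank-r Decision Trees Are a Subclass of r-Decision Lists. *Information Processing Letters*, 42(4):183–185, 1992.

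[Bs93] N. H. Bshouty. Exact Learning via the Monotone Theory. In *Proceedings of FOCS*, pages 302–311, 1993.

[Bs97] N. H. Bshouty. Simple Learning Algorithms Using Divide and Conquer. *Computational Complexity*, 6(2):174–194, 1997.

[BTW95] N. H. Bshouty, C. Tamon and D. K. Wilson. On Learning Decision Trees with Large Output Domains. In *Proceedings of COLT*, 1995. Journal version in *Algorithmica*, 20, 1998.

[BTW98] N. H. Bshouty, C. Tamon and D. K. Wilson. Learning Matrix Functions over Rings. *Algorithmica*, 22, 1998.

[BV96] F. Bergadano and S. Varricchio. Learning Behaviors of Automata from Multiplicity and Equivalence Queries. *SIAM Journal on Computing*, 25(6):1268–1280, 1996.

[EH89] A. Ehrenfeucht and D. Haussler. Learning Decision Trees from Random Examples. *Information and Computation*, 82:231–246, 1989.

[G04] O. Goldreich. *Foundations of Cryptography, Volume II: Basic Applications.* Cambridge University Press, 2004.

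[GGM86] O. Goldreich, S. Goldwasser and S. Micali. How to Construct Random Functions. *Journal of the ACM*, 33(4):792–807, 1986.

[HILL99] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. A Pseudorandom Generator from Any One-Way Function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

[HSW90] D. Helmbold, R. Sloan and M. K. Warmuth. Learning Nested Differences of Intersection-Closed Concept Classes. *Machine Learning*, 5:165–196, 1990.

[MT94] W. Maass and G. Turán. How Fast Can a Threshold Gate Learn? In *Computational Learning Theory and Natural Learning Systems, Volume I*. MIT Press, 1994.

[Ro90] J. Rompel. One-Way Functions Are Necessary and Sufficient for Secure Signatures. In *Proceedings of STOC*, pages 387–394, 1990.

[RS93] R. L. Rivest and R. E. Schapire. Inference of Finite Automata Using Homing Sequences. *Information and Computation*, 103(2):299–347, 1993.

[V26] G. Vardi. Hardness of Learning Juntas and Decision Trees from Subexponential LWE. arXiv:2611.41514, 2026.
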